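\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vSigma}{\boldsymbol{\Sigma}}

\title{A Rotation Proof of the Stein Identity\\ for Bounded-Support $q$-Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
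Stein's identity underlies many gradient estimators for Gaussian expectations. Sklaviadis, M\"ollenhoff, Martins, Figueiredo, and Khan (2026) gave a version for bounded-support $q$-Gaussians, in which the gradient is averaged under an \emph{escort} distribution. We show that their identity comes down to the fact that the derivative of a periodic function has mean zero. We append one random coordinate that makes the joint law rotation invariant, and differentiate along a circle. There is no boundary term, the density is never differentiated, and no moment or normalizing constant is computed. The test function may be unbounded, and only its gradient has to be integrable. We also show that ``almost everywhere differentiable'' in the original statement must be read as ``weakly differentiable,'' and we recover the Bonnet- and Price-type theorems in a few lines.
\end{abstract}

\section{Introduction}

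For a Gaussian density $p$ on $\real^D$ with mean $\vmu$, Stein's identity \cite{stein81} expresses the covariance of $\vx$ and $f(\vx)$ through the gradient of $f$:
\[
\E_p[(\vx-\vmu)f(\vx)]=\Cov_p(\vx)\,\E_p[\nabla f(\vx)].
\]
It leads to the theorems of Bonnet and Price, which are used in machine learning to differentiate $\E_p[f(\vx)]$ in the parameters of $p$ \cite{rezende}.

Sklaviadis et al.\ \cite[Thm.~1]{source} showed that the same formula holds for a $q$-Gaussian with $q<1$, once the gradient is averaged under the escort density $p^\star\propto p^{2-q}$. The result has since been used to design variational learning algorithms \cite{blr}. Their proof has two parts. Integration by parts along chords of the support gives the formula up to a boundary term and a ratio of normalizing constants. The Beta law of the squared radius is then used to compute this ratio and the covariance, which turn out to agree. Can one see directly why the escort and the covariance appear, and avoid the boundary altogether?

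In this paper, we do so with a single symmetry. After standardization, a $q$-Gaussian vector $\vz$ consists of the first $D$ coordinates of a rotation-invariant vector $(\vz,y)$ in $\real^{D+1}$. When the $(z_i,y)$-plane is rotated, the function $yF(\vz)$ changes at the rate $z_iF-y^2\partial_iF$. This rate averages to zero over a full turn, so
\begin{equation}\label{eq:key}
\E[z_iF(\vz)]=\E[y^2\,\partial_iF(\vz)].
\end{equation}
This is already the identity. Weighting by $y^2$ turns $p$ into its escort, and the total weight $\E[y^2]$ is the variance of $z_i$ because $y$ and $z_i$ have the same law. The complete proof, including all questions of integrability, is in App.~\ref{app:stein} and uses no result from \cite{source}.

\section{Bounded-Support $q$-Gaussians as Marginals}\label{sec:background}

Fix $q<1$, a location $\vmu\in\real^D$, and a positive definite scale matrix $\vSigma$. Put $m=1/(1-q)$ and $s(\vx)=(\vx-\vmu)^\top\vSigma^{-1}(\vx-\vmu)$. The $q$-Gaussian and its $(2-q)$-escort are the probability densities
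\begin{equation}\label{eq:densities}
p(\vx)\propto\bigl(R^2-s(\vx)\bigr)_+^{m},
\qquad
p^\star(\vx)\propto\bigl(R^2-s(\vx)\bigr)_+^{m+1},
\end{equation}
which are positive on the open ellipsoid $\Omega=\{s<R^2\}$. In \cite{source} the radius $R$ is a particular function of $q$ and $D$. Any fixed $R>0$ will do here.

We standardize by writing
\begin{equation}\label{eq:standard}
\vx=\vmu+\vA\vz,\qquad \vA=R\,\vSigma^{1/2},\qquad w=1-\|\vz\|^2.
\end{equation}
Then $\vz$ lies in the open unit ball $B$, with density proportional to $w^m$ under $p$ and to $w^{m+1}$ under $p^\star$. The next lemma supplies the extra coordinate (see App.~\ref{app:stein} for the proof). An expectation with no subscript refers to this construction.

\begin{lemma}\label{lem:lift}
Let $\vx\sim p$, let $t$ be independent of $\vx$ with density proportional to $(1-t^2)^{m-1/2}$ on $(-1,1)$, and set $y=t\sqrt w$. Then the density of $(\vz,y)$ depends only on $\|\vz\|^2+y^2$, and
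\begin{equation}\label{eq:bias}
\E[y^2g(\vx)]=\E[y^2]\;\E_{p^\star}[g(\vx)]
\end{equation}
for every measurable $g$ that is non-negative or $p^\star$-integrable.
\end{lemma}

Stein identities for elliptical families go back to Landsman and Ne\v{s}lehov\'a \cite{landsman06,landsman08} and Landsman, Vanduffel, and Yao \cite{landsman13,landsman15}. They have been recast in terms of Stein kernels \cite[Lemma~5.3]{mrs} and zero-bias laws \cite[Ex.~2.2]{fathi}. Our ingredients also have precedents. The densities in \eqref{eq:densities} are of Pearson Type~II, a family known to be closed under taking marginals \cite{fang}. Formula \eqref{eq:key} is known in shrinkage estimation, where $y$ is a ``residual'' and the usual tool is Stokes' theorem on balls \cite{fs96,brandwein,fsw}. Infinitesimal rotations were used by Stein \cite{stein95}, and for spherical laws in \cite{meckes,chatterjee}; see \cite[App.~F]{intrinsic} for a recent treatment of the resulting kernels. Pitman and Ross \cite{pitman} explain the Gaussian identity by projecting a sphere. Our contribution is to notice that the escort identity is \eqref{eq:key} for the coordinate in Lemma~\ref{lem:lift}, and to make this into a complete proof by one-variable calculus on a circle.

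\section{The Stein-type identity from rotation invariance}\label{sec:stein}

The hypothesis on the test function needs a comment. In \cite[Thm.~1]{source}, $f$ is said to be almost everywhere differentiable. Taken literally, this is insufficient, as it is for Gaussians. The indicator of $\{x_1>\mu_1\}$ has zero gradient almost everywhere and positive covariance with $x_1$. A Cantor function of $x_1$ gives a continuous counterexample.

We therefore state the regularity that the integration by parts in \cite{source} uses implicitly. Write $F(\vz)=f(\vmu+\vA\vz)$. We call $f$ \emph{weakly differentiable} on $\Omega$ if $F$ is locally integrable in $B$, and is locally absolutely continuous on almost every open chord of $B$ parallel to a coordinate axis. Up to changes on null sets, this is the usual class $W^{1,1}_{\mathrm{loc}}(\Omega)$. It places no restriction on growth at the boundary.

\begin{theorem}[Stein identity; cf.\ {\cite[Thm.~1]{source}}]\label{thm:stein}
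Let $f$ be weakly differentiable on $\Omega$, with $\E_{p^\star}\|\nabla f(\vx)\|<\infty$. Then $\E_p|f(\vx)|<\infty$ and
\begin{equation}\label{eq:stein}
\E_p[(\vx-\vmu)f(\vx)]=\Cov_p(\vx)\,\E_{p^\star}[\nabla f(\vx)].
\end{equation}
\end{theorem}

The proof in App.~\ref{app:stein} integrates along circles where the proof in \cite{source} integrates along chords. A chord ends on the boundary, where $f$ may blow up. The vanishing of $p^\star$ there does not by itself remove the boundary term $fp^\star$, so a further estimate is needed. The Stein-kernel proof \cite[Lemma~5.3]{mrs} is short for smooth $f$ with compact support in $\Omega$. To reach Theorem~\ref{thm:stein} from it, one must still approximate $f$ up to the boundary and identify the constant. A circle has no endpoints and projects into a compact subset of $\Omega$, so the boundary never enters the identity. The symmetry that provides the circles also gives the constant. Finally, the integrability of $f$, which is not addressed in \cite{source}, follows from a second use of \eqref{eq:key}.

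The following proposition, proved in App.~\ref{app:regularity}, shows that our reading of the hypothesis loses nothing. It is not used in the proof of Theorem~\ref{thm:stein}.

\begin{proposition}[The class of test functions]\label{prop:class}
Let $f$ be almost everywhere differentiable on $\Omega$, with $\E_{p^\star}\|\nabla f(\vx)\|<\infty$.
\begin{enumerate}
\item If $F$ is locally absolutely continuous on almost every axis-parallel chord, then $f$ is weakly differentiable. This holds in particular if $f$ is locally Lipschitz or everywhere differentiable on $\Omega$.
\item Conversely, suppose that \eqref{eq:stein} holds, with absolutely convergent expectations, for every location and scale whose closed ellipsoid lies in $\Omega$. Then $f$ and $\nabla f$ agree almost everywhere with a weakly differentiable function and its gradient.
\end{enumerate}
\end{proposition}

The other two forms of the identity in \cite{source} are immediate. By symmetry $\Cov_p(\vx)=c\,\vSigma$ for a scalar $c$, and $\E_p[s]=\tr(\vSigma^{-1}\Cov_p(\vx))=cD$. Since $p^\star\propto(R^2-s)p$, we get
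\begin{equation}\label{eq:variants}
\E_p[(\vx-\vmu)f]
=\frac{\E_p[s]}{D}\,\vSigma\,\E_{p^\star}[\nabla f]
=\frac{\E_p[s]}{D}\,\vSigma\,\frac{\E_p[(R^2-s)\nabla f]}{\E_p[R^2-s]}.
\end{equation}

\section{Bonnet- and Price-type Consequences}

The two gradient formulas of \cite{source} also have short proofs, given in App.~\ref{app:bonnet-price}. We use the standard reparameterization argument \cite{rezende} in place of score functions. The formula for the location then needs only the chain rule.

\begin{theorem}[$q$-Bonnet; {\cite[Thm.~2]{source}}]\label{thm:bonnet}
If $f$ is $C^1$ on a neighborhood of $\overline\Omega$, then
\[
\nabla_{\vmu}\E_p[f(\vx)]=\E_p[\nabla f(\vx)].
\]
\end{theorem}

The formula for the scale needs one application of Theorem~\ref{thm:stein}. The gradient is taken in the space of symmetric matrices with the trace inner product.

\begin{theorem}[$q$-Price; {\cite[Thm.~3]{source}}]\label{thm:price}
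If $f$ is $C^2$ on a neighborhood of $\overline\Omega$, then
\[
\nabla_{\vSigma}\E_p[f(\vx)]=\frac{\E_p[s(\vx)]}{2D}\,\E_{p^\star}[\nabla^2f(\vx)].
\]
\end{theorem}

\section{Conclusion}

The Stein identity for bounded-support $q$-Gaussians expresses rotation invariance in one more dimension. The escort is the law of $\vx$ weighted by the square of the extra coordinate, and the covariance factor comes from the variance of that coordinate. The proof needs only $m>-1/2$ in \eqref{eq:densities}, so it also covers the uniform distribution on an ellipsoid.

\begin{thebibliography}{99}
\small

\bibitem{source} S.~Sklaviadis, T.~M\"ollenhoff, A.~F.~T. Martins, M.~A.~T. Figueiredo, and M.~E. Khan. A Stein identity for $q$-Gaussians with bounded support. arXiv:2603.03673, 2026.

\bibitem{stein81} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.

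\bibitem{rezende} D.~J. Rezende, S.~Mohamed, and D.~Wierstra. Stochastic backpropagation and approximate inference in deep generative models. In \emph{ICML}, 2014.

\bibitem{blr} S.~Sklaviadis, W.~Lin, A.~F.~T. Martins, M.~A.~T. Figueiredo, T.~M\"ollenhoff, and M.~E. Khan. The Bayesian learning rule beyond KL geometry. arXiv:2610.31308, 2026.

\bibitem{landsman06} Z.~Landsman. On the generalization of Stein's lemma for elliptical class of distributions. \emph{Statist. Probab. Lett.}, 76:1012--1016, 2006.

\bibitem{landsman08} Z.~Landsman and J.~Ne\v{s}lehov\'a. Stein's lemma for elliptical random vectors. \emph{J. Multivariate Anal.}, 99:912--927, 2008.

\bibitem{landsman13} Z.~Landsman, S.~Vanduffel, and J.~Yao. A note on Stein's lemma for multivariate elliptical distributions. \emph{J. Statist. Plann. Inference}, 143, 2013.

\bibitem{landsman15} Z.~Landsman, S.~Vanduffel, and J.~Yao. Some Stein-type inequalities for multivariate elliptical distributions and applications. \emph{Statist. Probab. Lett.}, 97:54--62, 2015.

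\bibitem{mrs} G.~Mijoule, G.~Reinert, and Y.~Swan. Stein operators, kernels and discrepancies for multivariate continuous distributions. arXiv:1806.03478, 2018.

\bibitem{fathi} M.~Fathi, L.~Goldstein, G.~Reinert, and A.~Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. arXiv:2004.01378, 2020.

\bibitem{fang} K.-T. Fang, S.~Kotz, and K.~W. Ng. \emph{Symmetric Multivariate and Related Distributions}. Chapman and Hall, 1990.

\bibitem{fs96} D.~Fourdrinier and W.~E. Strawderman. A paradox concerning shrinkage estimators: should a known scale parameter be replaced by an estimated value in the shrinkage factor? \emph{J. Multivariate Anal.}, 59:109--140, 1996.

\bibitem{brandwein} A.~C. Brandwein and W.~E. Strawderman. Stein estimation for spherically symmetric distributions: recent developments. \emph{Statist. Sci.}, 27:11--23, 2012.

\bibitem{fsw} D.~Fourdrinier, W.~E. Strawderman, and M.~T. Wells. \emph{Shrinkage Estimation}. Springer, 2018.

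\bibitem{stein95} C.~Stein. The accuracy of the normal approximation to the distribution of the traces of powers of random orthogonal matrices. Technical report, Stanford University, 1995.

\bibitem{meckes} E.~S. Meckes and M.~W. Meckes. The central limit problem for random vectors with symmetries. arXiv:math/0505618, 2005.

\bibitem{chatterjee} S.~Chatterjee and E.~Meckes. Multivariate normal approximation using exchangeable pairs. \emph{ALEA}, 4:257--283, 2008.

\bibitem{intrinsic} \emph{Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations}. arXiv:2612.24214, 2026.

\bibitem{pitman} J.~Pitman and N.~Ross. Archimedes, Gauss, and Stein. arXiv:1201.4422, 2012.

\bibitem{rudin} W.~Rudin. \emph{Real and Complex Analysis}. 3rd edition, McGraw-Hill, 1987.

\bibitem{ziemer} W.~P. Ziemer. \emph{Weakly Differentiable Functions}. Springer, 1989.

\end{thebibliography}

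\appendix

\section{Proof of the Stein identity}\label{app:stein}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
On the ball $\{y^2<w\}$, the density of $(\vz,y)$ is proportional to
\[
w^m\cdot w^{-1/2}\bigl(1-y^2/w\bigr)^{m-1/2}=\bigl(1-\|\vz\|^2-y^2\bigr)^{m-1/2}.
\]
By independence, $\E[y^2g]/\E[y^2]=\E[wg]/\E[w]$. This equals $\E_{p^\star}[g]$ because $p^\star\propto wp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
We have $\nabla F=\vA\nabla f$, so $\E[y^2\|\nabla F\|]<\infty$ by \eqref{eq:bias}. Suppose for now that also $\E|F|<\infty$.

\medskip\noindent\textbf{The identity.}
Fix $i$ and use polar coordinates $(z_i,y)=(r\cos\theta,r\sin\theta)$, holding $r$ and the remaining coordinates $\vz_{-i}$ fixed. For almost every $\vz_{-i}$ and every $r$ with $0<r^2<1-\|\vz_{-i}\|^2$, the function $F$ is absolutely continuous in $z_i\in[-r,r]$. Since cosine is smooth and piecewise strictly monotone, $yF$ is an absolutely continuous periodic function of $\theta$. Hence
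\[
0=\int_0^{2\pi}\frac{d}{d\theta}(yF)\,d\theta=\int_0^{2\pi}\bigl(z_iF-y^2\partial_iF\bigr)\,d\theta.
\]
The density of $(\vz,y)$ does not depend on $\theta$, so Fubini's theorem gives $\E[z_iF]=\E[y^2\partial_iF]$, which is \eqref{eq:key}. Spherical symmetry also gives $\Cov(\vz)=\E[y^2]\,\vI$, that is, $\Cov_p(\vx)=\E[y^2]\,\vA^2$. Therefore, by \eqref{eq:bias},
\[
\E_p[(\vx-\vmu)f]=\vA\,\E[\vz F]=\vA^2\,\E[y^2\nabla f]=\Cov_p(\vx)\,\E_{p^\star}[\nabla f].
\]

\medskip\noindent\textbf{Integrability of $F$ is automatic.}
We test with a radial field, as in the usual proof of Hardy's inequality. Let $h=\min(|F|,k)$ for $k>0$. This is a $1$-Lipschitz function of $F$, so it is weakly differentiable with $\|\nabla h\|\le\|\nabla F\|$ almost everywhere. As $h$ is bounded, \eqref{eq:key} applies to $z_ih$. Summing over $i$ gives
\[
\E\bigl[(\|\vz\|^2-Dy^2)\,h\bigr]=\E[y^2\,\vz^\top\nabla h]\le\E[y^2\|\nabla F\|].
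\]
Let $K=\{\vz:(D+1)w\ge\frac12\}$, a compact subset of $B$. Since $y^2\le w\le1$,
\[
\|\vz\|^2-Dy^2\ \ge\ 1-(D+1)w\ \ge\ \tfrac12-(D+1)\mathbf 1_K.
\]
Thus $\frac12\E[h]\le\E[y^2\|\nabla F\|]+(D+1)\,\E[|F|\mathbf 1_K]$. The right side does not depend on $k$, and it is finite because $F$ is locally integrable. Monotone convergence gives $\E|F|<\infty$.
\end{proof}

\section{The class of test functions}\label{app:regularity}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
The density $p^\star$ is bounded away from zero on compact subsets of $\Omega$, so $\nabla f$ is locally integrable.

\medskip\noindent\textbf{Part 1.}
We must check that $F$ is locally integrable. Let $Q\subset B$ be a closed axis-parallel cube of side $\ell$. Join $\va,\vb\in Q$ by changing one coordinate at a time. For almost every pair, $F$ is absolutely continuous on all $D$ segments. Bound each increment by the integral of $|\partial_iF|$ across the cube and integrate over the pair:
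\[
\int_Q\int_Q|F(\va)-F(\vb)|\,d\va\,d\vb\le\ell^{D+1}\sum_{i=1}^D\int_Q|\partial_iF|<\infty.
\]
The inner integral is then finite for some $\vb$, so $F$ is integrable on $Q$.

A locally Lipschitz function is locally absolutely continuous on every chord. If $F$ is everywhere differentiable, Fubini's theorem shows that $\partial_iF$ is locally integrable on almost every chord in direction $i$. The claim follows because a function that is differentiable at every point of a compact interval, with integrable derivative, is absolutely continuous there \cite[Thm.~7.21]{rudin}.

\medskip\noindent\textbf{Part 2.}
Every point of $\Omega$ is an interior, non-central point of one of the given ellipsoids. Absolute convergence of the left side of \eqref{eq:stein} therefore makes $f$ locally integrable.

Let $\vxi$ and $\vxi^\star$ follow the $q$-Gaussian and its escort with location $\mathbf 0$ and scale $\varepsilon^2\vI$, and write $\Cov(\vxi)=\sigma^2\vI$. Take $\varphi\in C_c^\infty(\Omega)$ and $\varepsilon$ small. Using the hypothesis at each location $\va$ in the support of $\varphi$, and then Theorem~\ref{thm:stein} for the smooth function $\varphi(\vx-\cdot)$, we obtain
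\begin{align*}
\sigma^2\int\varphi(\va)\,\E[\nabla f(\va+\vxi^\star)]\,d\va
&=\int\varphi(\va)\,\E[\vxi f(\va+\vxi)]\,d\va\\
&=\int f(\vx)\,\E[\vxi\,\varphi(\vx-\vxi)]\,d\vx
=-\sigma^2\int f(\vx)\,\E[(\nabla\varphi)(\vx-\vxi^\star)]\,d\vx.
\end{align*}
The first integral equals $\int\nabla f(\vx)\,\E[\varphi(\vx-\vxi^\star)]\,d\vx$. Cancel $\sigma^2$ and let $\varepsilon\to0$. The averages of $\varphi$ and $\nabla\varphi$ converge uniformly and are supported in a fixed compact subset of $\Omega$, so $\int\varphi\,\nabla f=-\int f\,\nabla\varphi$. Hence $\nabla f$ is the distributional gradient of $f$, and likewise for $F$.

A locally integrable function with locally integrable distributional gradient has a version that is locally absolutely continuous on almost every axis-parallel line, and whose partial derivatives agree almost everywhere with the distributional ones \cite[Thm.~2.1.4]{ziemer}. Applying this to $F$ finishes the proof.
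\end{proof}

\section{Proofs of $q$-Bonnet and $q$-Price}\label{app:bonnet-price}

The law of $\vz$ in \eqref{eq:standard} does not depend on $(\vmu,\vSigma)$, and $\E_p[f(\vx)]=\E[f(\vmu+\vA\vz)]$. Under small changes of the parameters, $\vmu+\vA\vz$ stays in a compact subset of the open set on which $f$ is $C^1$. We may therefore differentiate inside the expectation.

\begin{proof}[Proof of Theorem~\ref{thm:bonnet}]
The gradient of $f(\vmu+\vA\vz)$ in $\vmu$ is $\nabla f(\vx)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Put $c=\E_p[s]/D$ and $\vM=\E_{p^\star}[\nabla^2f]$. Applying \eqref{eq:variants} to each $\partial_jf$ gives
\[
\E[\vz\,\nabla f^\top]=c\,\vA^{-1}\vSigma\vM=cR^{-2}\vA\vM.
\]
Let $\dot\vA$ be the derivative of $\vA=R\,\vSigma^{1/2}$ as $\vSigma$ moves in a symmetric direction $\vH$, so that $\dot\vA\vA+\vA\dot\vA=R^2\vH$. Since $\vA$, $\dot\vA$, and $\vM$ are symmetric, the derivative of $\E_p[f]$ in this direction is
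\[
\E[\nabla f^\top\dot\vA\vz]
=\frac{c}{R^2}\tr(\dot\vA\vA\vM)
=\frac{c}{2R^2}\tr\bigl((\dot\vA\vA+\vA\dot\vA)\vM\bigr)
=\frac c2\tr(\vH\vM).\qedhere
\]
\end{proof}

\end{document}
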